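# The Cost of Global $\ell_1-\ell_2$-Minimization under Cumulative Coherence: Approximation Schemes and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Most recovery guarantees for the $\ell_1-\ell_2$ model describe its global minimizer, which is NP-hard to compute. This paper studies the cost of coming within a factor $1+\delta$ of the global minimum, for arbitrary data. For every matrix with $n$ nonzero columns and every noise level, $n^{O(1/\delta^2)}$ convex programs suffice. For the noiseless model under the cumulative coherence condition $\mu_1(2s-1)<1$, $s\ge2$, basis pursuit attains $\delta=1/(\sqrt s-1)$. In the same setting, any $\delta\in(0,1]$ is attained with $n^{O(1+\kappa)}$ linear programs, where $\kappa=\min\{\delta^{-2},s^{-2}\delta^{-4}\log n\}$. We prove matching conditional lower bounds. Under the Exponential Time Hypothesis (ETH), when $s$ is a fixed power of $n$, reducing the worst-case error of basis pursuit by any constant factor takes time $n^{\Omega(\log n)}$. Under Gap-ETH and a mild regularity assumption on the parameters, the exponent $\kappa$ is optimal up to a constant factor for $n^{-1/40}\le\delta\le c/\sqrt s$. When large noise is allowed, accuracy $c/\sqrt n$ is NP-hard even for nearly orthonormal columns.

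**INDEX TERMS** $\ell_1-\ell_2$-minimization, cumulative coherence, approximation scheme, computational complexity, compressed sensing.

## I. INTRODUCTION

Compressed sensing seeks a sparse or compressible vector that explains linear measurements $y\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$ [2]. Its standard tool is basis pursuit,

$$\min_{x\in\mathbb R^n}\ \|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le\epsilon. \tag{1}$$

The $\ell_1-\ell_2$ model [3], [4] promotes sparsity more strongly, at the price of convexity:

$$\min_{x\in\mathbb R^n}\ f(x):=\|x\|_1-\|x\|_2\quad\text{subject to}\quad\|y-Ax\|_2\le\epsilon. \tag{2}$$

Recovery by a global minimizer of (2) has been analyzed through restricted isometry [4], coherence [5], [6], cumulative coherence [1], [7] and the null space property [8].

In practice, (2) is treated by the difference of convex functions algorithm (DCA). Its constrained form repeatedly solves

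$$\min_{z\in\mathbb R^n}\ g_u(z):=\|z\|_1-\langle u,z\rangle\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon, \tag{3}$$

first with $u=0$ and then with $u$ equal to the normalized previous iterate. Other solvers and convergence results, for the regularized model, appear in [9], [10].

Shi and Wang [1] study the global minimizer under cumulative coherence, and remark that DCA is only guaranteed to approach stationary points. Ouyang and Yates [11] proved that exact minimization is NP-hard for general matrices. This leaves two questions. How close to the global minimum can an efficient algorithm come? Does small cumulative coherence make the task easier?

We answer both. The model has an approximation scheme for all matrices with nonzero columns. In the noiseless case, the condition

$$\mu_1(2s-1)<1 \tag{4}$$

lowers the exponent of its running time to $O(1+\kappa)$, where

$$\kappa=\kappa(n,s,\delta)=\min\Big\{\frac1{\delta^2},\ \frac{\log n}{s^2\delta^4}\Big\}. \tag{5}$$

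Under Gap-ETH this exponent, including its logarithm, is optimal in the range of Theorem 4. Under ETH, for $s$ a fixed power of $n$, the best relative error that polynomial time can guarantee for the noiseless model under (4) is $(1+o(1))/\sqrt s$. Basis pursuit already attains it.

Section II collects definitions and lemmas. Section III states the results, Section IV compares them with earlier work, and Section V concludes. All proofs are in the Appendix.

*Notations:* $[n]=\{1,\dots,n\}$, $e_i$ is a coordinate vector, and $|x|$ is the entrywise absolute value. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\|H\|_{\max}=\max_{i,j}|H_{ij}|$. We put $\sigma(x)=\|x\|_1-\|x\|_\infty$, and $\log$ has base 2. The feasible set $\mathcal F$ of (2) is assumed nonempty, and $f^*=\inf_{\mathcal F}f$.

## II. PRELIMINARY

Whenever coherence is mentioned, the columns $A_i$ have unit norm and $s$ is an integer with $2\le s\le n/2$.

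**Definition 1 ([13]):** The cumulative coherence of $A$ is

$$\mu_1(k)=\max_{i\in[n]}\ \max_{|S|=k,\ i\notin S}\ \sum_{j\in S}|\langle A_i,A_j\rangle|,$$

and its coherence is $\mu=\mu_1(1)$.

Condition (4) is the classical test for linear independence of every $2s$ columns [12]. It follows from $\mu<1/(2s-1)$, and also from Tropp's condition $\mu_1(s)+\mu_1(s-1)<1$ [13].

**Definition 2:** A *$\delta$-solution* of (2) is a point $z\in\mathcal F$ with $f(z)\le(1+\delta)f^*$.

In statements about running time, algorithms are deterministic and $A,y,\epsilon^2$ are rational. Our lower bounds already hold for inputs whose bit length is bounded by a fixed polynomial in $n$. They place no other restriction on $m$. We use two standard hypotheses.

**ETH ([15]):** For some $c_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{c_0N})$. By a linear-size reduction, each variable may be assumed to occur in at most three clauses, each with at most three literals [16].

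**Gap-ETH ([17], [18]):** For some $c_0>0$ and $\gamma\in(0,1)$, time $O(2^{c_0N})$ does not suffice to distinguish satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\gamma N$ clauses.

The first two lemmas serve the algorithms. Lemma 1 is a cumulative form of a familiar coherence estimate, together with its dual form as in [14].

**Lemma 1:** Under (4), every $h\in\ker A$ satisfies $\|h\|_\infty\le\|h\|_1/(2s)$. Moreover, there is a matrix $M$ with $\|M\|_{\max}\le1/(2s)$ and $Mh=h$ for all $h\in\ker A$.

**Lemma 2:** Every $x\in\mathbb R^n$ satisfies $\sigma(x)\le2f(x)$.

The remaining lemmas serve the lower bounds. Lemma 3 builds normalized matrices with a prescribed kernel.

**Lemma 3:** (a) Given a rational positive semidefinite $G$, a rational $A$ with $A^TA=G$ can be computed in polynomial time.

(b) Partition the coordinates into classes of size at least 2. Let $H$ be positive semidefinite, with $H_{ii}<1$ and with $H_{ij}$ depending only on the classes of $i$ and $j$. Put $G_{ii}=1$, put $G_{ij}=H_{ij}$ for $i,j$ in different classes, and put

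$$G_{ij}=\frac{rH_{ii}-1}{r-1}$$

for distinct $i,j$ in one class of size $r$. Then $G$ is positive semidefinite, and $\ker G$ consists of the vectors in $\ker H$ that are constant on each class.

For the next lemma, let $q\ge3$ be prime and $\theta=1/(q-1)$. Equip $V=\mathbb F_q^d\times\mathbb F_q^d$ with the form $[(a,b),(a',b')]=a\cdot b'-b\cdot a'$. Define a real symmetric matrix indexed by $V$:

$$F_{uv}=q^{-d}\psi([u,v]),\qquad\psi(0)=1,\quad\psi(j)=-\theta\ \ (j\ne0). \tag{6}$$

Lemma 4 says that a very concentrated fixed vector of $F$ must contain a large subspace in its support.

**Lemma 4:** If $F\xi=\xi\ne0$ and $\|\xi\|_2^2\ge0.995\,q^{-d}\|\xi\|_1^2$, then the support of $\xi$ contains a $d$-dimensional subspace of $V$.

Lemma 5 supplies a small family of sign vectors with a large convex hull.

**Lemma 5:** Let a finite set $\mathcal I$ be split into $L$ parts. In time polynomial in $|\mathcal I|$ and $2^L$ one can construct $C\in\{\pm1\}^{\mathcal I\times\Omega}$ with $|\Omega|\le2^L(2|\mathcal I|)^4$ and the following property. Every vector whose restriction to each part has $\ell_2$ norm at most $1/\sqrt3$ is a convex combination of the columns of $C$.

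## III. MAIN RESULT

None of the upper bounds assumes that $y$ comes from a sparse signal. We begin with what a single linear program achieves.

**Theorem 1:** Let $\epsilon=0$ and assume (4). Every solution $z$ of (1) satisfies

$$f(z)\le\frac{\sqrt s}{\sqrt s-1}\,f^*. \tag{7}$$

So does every iterate of constrained DCA started with $u=0$.

For higher accuracy we solve (3) for a list of vectors $u$ that does not depend on $y$. Given $\delta\in(0,1]$, put $p=\lceil12/\delta\rceil$ and define two lists.

- $\mathcal U_1$ consists of all $u$ with $\|u\|_2\le1$ that have one coordinate in $p^{-2}\mathbb Z$ and all other coordinates in $p^{-1}\mathbb Z$.
- $\mathcal U_2=\{(2p/t)v:\ v\in\mathbb Z^n,\ \|v\|_1\le t\}$, where $t=\lceil8p^4\ln(4n)/s^2\rceil$.

**The scheme.** For each $u$ in the chosen list, compute a solution $z_u$ of (3), skipping programs that have none. Return a point $\hat x$ with the smallest value of $f$ among the $z_u$.

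**Theorem 2:** (a) Let $A$ be any matrix with nonzero columns, and let $\epsilon\ge0$. With $\mathcal U_1$, the scheme returns a $\delta$-solution after $n^{O(1/\delta^2)}$ convex programs.

(b) Let $\epsilon=0$ and assume (4). With $\mathcal U_2$, it returns a $\delta$-solution after $n^{O(1+s^{-2}\delta^{-4}\log n)}$ linear programs. Hence $n^{O(1+\kappa)}$ linear programs suffice.

For $\epsilon=0$, part (a) is a polynomial-time approximation scheme in the bit model. For $\epsilon>0$ it counts exact solutions of second-order cone programs.

The scheme also turns recovery guarantees for the global minimizer into guarantees for an algorithm.

**Corollary 1:** In either setting of Theorem 2, suppose that $x\in\mathcal F$, $\lambda\in(0,1]$ and $\zeta\ge0$ satisfy

$$\lambda\|z-x\|_1\le f(z)-f(x)+\zeta\qquad\text{for all }z\in\mathcal F. \tag{8}$$

Then the scheme with $\delta=\lambda$ gives $\|\hat x-x\|_1\le\frac{12}{11}\zeta/\lambda$. In particular, $\hat x=x$ if $\zeta=0$.

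For comparison, (8) gives the bound $\zeta/\lambda$ for an exact global minimizer.

The next theorem shows that the error in (7) is asymptotically optimal for polynomial time, including its leading constant.

**Theorem 3:** Assume ETH, fix rational $a,\eta\in(0,1)$, and let $s=\lfloor n^a\rfloor$. There is $c>0$ such that no algorithm with running time $O(n^{c\log n})$ finds a $\frac{1-\eta}{\sqrt s}$-solution of every noiseless instance with $\mu\le1/(2s)$. All these instances satisfy (4).

At this accuracy, Theorem 2(b) needs $n^{O(\log n)}$ linear programs, so the two bounds match. They continue to match at smaller errors.

**Theorem 4:** Assume Gap-ETH. There is $c>0$ with the following property. Let the integer $s=s(n)\ge2$ and the rational $\delta=\delta(n)$ be computable in time $O(n)$, and write $\kappa_n=\kappa(n,s,\delta)$. Suppose that for all large $n$,

$$n^{-1/40}\le\delta\le c/\sqrt s,\qquad\kappa_{n+1}\le2\kappa_n. \tag{9}$$

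Then no algorithm with running time $O(n^{c\kappa_n})$ finds a $\delta$-solution of every noiseless instance satisfying (4).

Taking $s=2$ and a small constant $\delta$ shows that the exponent $1/\delta^2$ in Theorem 2(a) is also optimal under Gap-ETH.

Finally, the assumption $\epsilon=0$ cannot simply be dropped from the results that use (4). For $A=I$, $y=e_1+e_2$ and $\epsilon=1$, we have $f^*=0$, while the solution of (1) has $f>0$. So Theorem 1 fails with noise. The following result does the same for Theorem 2(b), under Gap-ETH.

**Theorem 5:** Fix a rational $\vartheta\in(0,1/8]$. There is $c>0$ such that finding a $(c/\sqrt n)$-solution is NP-hard for instances with $\epsilon>0$ and $\mu_1(n-1)\le\vartheta$. Under Gap-ETH it cannot be done in time $O(2^{cn})$.

The hard instances in Theorem 5 have $\epsilon$ comparable to $\|y\|_2$.

## IV. COMPARISON OF BOUNDARY

Table 1 displays three regimes. In the first, the $\ell_2$ term can be ignored. In the second, cumulative coherence reduces the exponent. In the third, it gives no gain over an arbitrary matrix.

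**TABLE 1.** Cost of a $\delta$-solution for $\epsilon=0$ under (4), with $s=\lfloor n^a\rfloor$, fixed $a<1/40$ and $\eta>0$, and $\delta\ge n^{-1/40}$. The lower bounds carry the hypotheses of Theorems 3 and 4.

| Relative error | Cost |
|---|---|
| $\delta\ge1/(\sqrt s-1)$ | one linear program |
| $\sqrt{\log n}/s\le\delta\le(1-\eta)/\sqrt s$ | $n^{\Theta(s^{-2}\delta^{-4}\log n)}$ |
| $\delta\le\sqrt{\log n}/s$ | $n^{\Theta(\delta^{-2})}$ |

The closest earlier result is [11], which reduces the partition problem to exact $\ell_1-\ell_2$-minimization with no coherence restriction. To our knowledge, neither an approximation scheme nor a tight approximation threshold has been published for (2). Çivril [19] proves hardness under coherence restrictions for a different objective, the residual of the best $k$-term approximation, at coherence $k^{-1+\varepsilon}$ and above. Our lower bounds concern the worst case, so they are consistent with the advantage of DCA observed in experiments [4].

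We use (4) rather than the condition in [1, Theorems 1 and 2], because the latter is not sufficient for recovery at all the parameters it admits. For the choice $s_1=3s$, $s_2=s$ plotted there, the numerator $\eta$ of that condition equals $s^{3/2}(51-6\sqrt{6s})$, which is negative for $s\ge13$. The $6s$ unit vectors of a regular simplex then satisfy the condition. They sum to zero, so two different $3s$-sparse vectors have the same measurements. No result of [1] is used in our proofs.

Several ingredients have precedents.

- The list $\mathcal U_2$ comes from Maurey's sampling argument [20], which was used algorithmically for games in [21], [22].
- Grouping $N$ clauses into blocks of size $\sqrt N$ to get quasi-polynomial lower bounds follows the idea of [23].
- Lemma 4 is related in spirit to the analysis of stabilizer testing in [24], and tensoring is a standard way to amplify a gap.
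- Lemma 5 uses the fourth moment method [25].

## V. CONCLUSION

For any matrix with nonzero columns, the global minimum of the $\ell_1-\ell_2$ model can be approximated to any fixed relative accuracy with polynomially many DCA subproblems. For noiseless data under cumulative coherence, we determined the polynomial-time threshold under ETH and the cost beyond it under Gap-ETH, in the ranges of Theorems 3 and 4.

Two questions remain open. The matrices in Theorem 4 may have $\mu_1(2s-1)$ very close to 1, and we have not shown that $\kappa$ stays optimal throughout that range under the stronger assumption $\mu\le1/(2s)$. We also have not determined the cost for small positive $\epsilon$.

## APPENDIX

### A. PROOFS OF THE LEMMAS

*Proof of Lemma 1:* Let $h\in\ker A$ with $|h_i|=\|h\|_\infty=1$. From $\langle A_i,Ah\rangle=0$,

$$1\le\sum_{j\ne i}|\langle A_i,A_j\rangle|\,|h_j|.$$

The weights $|h_j|$ lie in $[0,1]$. If their sum were at most $2s-1$, the right side would be at most $\mu_1(2s-1)<1$. Hence $\|h\|_1\ge2s$. By the Hahn–Banach theorem, the functional $h\mapsto h_i$ extends from $\ker A$ to $(\mathbb R^n,\|\cdot\|_1)$ with norm at most $1/(2s)$. These extensions are the rows of $M$. □

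*Proof of Lemma 2:* Use $\|x\|_2\le\sqrt{\|x\|_1\|x\|_\infty}\le(\|x\|_1+\|x\|_\infty)/2$. □

*Proof of Lemma 3:* (a) Symmetric Gaussian elimination gives $G=\sum_jd_jv_jv_j^T$ with rational $v_j$ and rational $d_j>0$. Write $d_j=k/l^2$ with positive integers $k,l$. The binary expansion of $k$ expresses it as a sum of $O(1+\log k)$ integer squares. Each square gives one rational row of $A$.

(b) The matrix $G-H$ is block diagonal. On a class of size $r$ it equals $\frac{r(1-H_{ii})}{r-1}(I-J/r)$. It is therefore positive semidefinite, and its kernel consists of the vectors constant on classes. Finally, $\ker G=\ker H\cap\ker(G-H)$. □

*Proof of Lemma 4:* Normalize $\|\xi\|_1=q^d$. Let $\pi=q^{-d}|\xi|$, a probability distribution, and let $\chi=\operatorname{sgn}\xi$. Then

$$\xi_u=\mathbb E_{v\sim\pi}\,\chi_v\psi([u,v]),$$

so $|\xi_u|\le1$. After replacing $\xi$ by $-\xi$ if necessary, its negative entries have $\pi$-mass $\beta\le1/2$. Since $\psi\ge-1/2$,

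$$0.995\le q^{-d}\|\xi\|_2^2=\mathbb E_{u,v\sim\pi}\,\chi_u\chi_v\psi([u,v])\le1-\beta(1-\beta).$$

Thus $\beta\le0.01$. Define

$$D(u)=1-\mathbb E_{v\sim\pi}\psi([u,v])=(1+\theta)\Pr_{v\sim\pi}([u,v]\ne0).$$

This function is even and subadditive, $D(0)=0$, and $|\xi_u-1+D(u)|\le2\beta\le0.02$.

Let $B=\{u:\xi_u\ge0.9\}$. Since $\mathbb E_{u\sim\pi}(1-|\xi_u|)\le0.005$, Markov's inequality gives $\pi(V\setminus B)\le0.05+\beta\le0.06$. Hence $|B|\ge0.94q^d$. Also $D\le0.12$ on $B$.

Let $W=\{u:D(u)\le1/2\}$, and take $u\in W$. On $u+B$ we have $D\le0.62$, and so $\xi\ge0.36$. Therefore $\pi(u+B)\ge0.36\cdot0.94>0.06$, and $u+B$ meets $B$. It follows that $u\in B-B$ and $D(u)\le0.24$.

By subadditivity, $W$ is closed under addition, so it is a subspace. It contains $B$, so its dimension is at least $d$. Finally, $\xi\ge0.74$ on $W$. □

*Proof of Lemma 5:* Embed $\mathcal I$ in a field of characteristic two with at most $2|\mathcal I|$ elements. For a uniformly random polynomial $P$ of degree at most three, the signs $c_P(i)=(-1)^{\operatorname{Tr}P(i)}$ are unbiased and four-wise independent. Thus $X=\langle c_P,v\rangle$ has $\mathbb EX^2=\|v\|_2^2$ and $\mathbb EX^4\le3\|v\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|v\|_2/\sqrt3$.

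Take as columns of $C$ all vectors obtained from some $c_P$ by choosing a separate overall sign on each part $\mathcal I_l$. For any $v$, and any $\xi$ as in the statement,

$$\max_j\langle C_j,v\rangle\ge\mathbb E\sum_l|\langle c_P,v_{\mathcal I_l}\rangle|\ge\sum_l\frac{\|v_{\mathcal I_l}\|_2}{\sqrt3}\ge\langle\xi,v\rangle.$$

So no hyperplane strictly separates $\xi$ from the convex hull of the columns. □

### B. PROOF OF THEOREM 1

Let $x\in\mathcal F$ and $h=z-x$. Put $v_i=\min\{|x_i|,|z_i|\}$ if $x_iz_i>0$, and $v_i=0$ otherwise. Write $|x|=v+a$ and $|z|=v+b$. Then $a,b\ge0$ and $|h|=a+b$.

Optimality of $z$ gives $\|b\|_1\le\|a\|_1$. By Lemma 1, $\|a\|_\infty\le\|h\|_1/(2s)\le\|a\|_1/s$, so $\|a\|_2\le\|a\|_1/\sqrt s$. The triangle inequality yields

$$f(x)\ge f(v)+f(a)\ge f(v)+(1-1/\sqrt s)\|a\|_1.$$

On the other hand, $\|z\|_2\ge\|v\|_2$, so $f(z)\le f(v)+\|a\|_1$. Since $f(v)\ge0$, (7) follows.

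We have $f\le g_u$ whenever $\|u\|_2\le1$, with equality at $z$ when $u=z/\|z\|_2$. Hence a DCA step never increases $f$. □

### C. PROOFS OF THEOREM 2 AND COROLLARY 1

Fix $x\in\mathcal F$ and put $\rho=1/p\le\delta/12$. We show that the list contains some $u$ with $f(z_u)\le(1+\delta)f(x)$, and some $u$ with

$$f(z_u)\le f(x)+\rho\|z_u-x\|_1. \tag{10}$$

If $x=0$, then $u=0$ serves for both. Otherwise let $u^*=x/\|x\|_2$. Whenever $z_u$ exists,

$$\begin{aligned}f(z_u)&\le g_{u^*}(z_u)=g_u(z_u)+\langle u-u^*,z_u\rangle\\&\le g_u(x)+\langle u-u^*,z_u\rangle=f(x)+\langle u-u^*,z_u-x\rangle.\end{aligned} \tag{11}$$

*Part (a).* An integer vector with $\ell_2$ norm at most $p$ has $\ell_1$ norm at most $p^2$. Hence $|\mathcal U_1|\le n(2p^2+1)(2n+1)^{p^2}$.

For $u\in\mathcal U_1$ we have $g_u(z)\ge\sum_j(1-|u_j|)|z_j|$, and at most one of these weights vanishes. So all coordinates but at most one are bounded on a sublevel set. The constraint bounds the remaining coordinate, because its column is nonzero. Thus $z_u$ exists.

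Let $|x_i|=\|x\|_\infty$. There are two cases.

- If $|u_j^*|<\rho$ for all $j\ne i$, take $u=\operatorname{sgn}(x_i)e_i$. Then $\langle u^*-u,x\rangle\le\rho\sigma(x)$.
- Otherwise $\sigma(x)\ge\rho|x_i|$. Obtain $u$ by rounding $u^*$ toward zero, to a multiple of $\rho^2$ in coordinate $i$ and to multiples of $\rho$ elsewhere. Then $\langle u^*-u,x\rangle\le\rho^2|x_i|+\rho\sigma(x)\le2\rho\sigma(x)$.

In both cases $u\in\mathcal U_1$, and Lemma 2 gives

$$f(z_u)\le g_u(z_u)\le g_u(x)\le f(x)+2\rho\sigma(x)\le(1+4\rho)f(x).$$

For (10), round every coordinate of $u^*$ toward zero to a multiple of $\rho$, and apply (11).

*Part (b).* Here $|\mathcal U_2|\le(2n+1)^t$. Let $u'$ retain the entries of $u^*$ of magnitude greater than $\rho/2$. Then $\|u^*-u'\|_\infty\le\rho/2$ and $\|u'\|_1\le2p$. So $u'$ is the mean of a random vector $Y$ with values in $\{0,\pm2pe_1,\dots,\pm2pe_n\}$. The average $u$ of $t$ independent copies of $Y$ belongs to $\mathcal U_2$.

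With $M$ from Lemma 1, the entries of $M^TY$ lie in $[-p/s,p/s]$. Hoeffding's inequality gives

$$\Pr\big(\|M^T(u-u')\|_\infty>\rho/2\big)\le2n\exp\Big(-\frac{ts^2}{8p^4}\Big)\le\frac12.$$

Since $h=Mh$ on $\ker A$, some $u\in\mathcal U_2$ satisfies

$$|\langle u-u^*,h\rangle|\le\rho\|h\|_1\qquad\text{for all }h\in\ker A. \tag{12}$$

On $\ker A$, Lemma 1 gives $\|h\|_2\le\|h\|_1/2$, and so $\langle u,h\rangle\le(1/2+\rho)\|h\|_1$. Thus $g_u$ is coercive on $\mathcal F$ and $z_u$ exists. Now (11) and (12) give (10).

Let $h=z_u-x$. Separate the positions of a largest entry of $x$ and a largest entry of $z_u$. Lemmas 1 and 2 give

$$\|h\|_1\le2\|h\|_\infty+\sigma(x)+\sigma(z_u)\le\tfrac12\|h\|_1+2f(x)+2f(z_u).$$

Together with (10), this yields

$$f(z_u)\le\frac{1+4\rho}{1-4\rho}f(x)\le(1+\delta)f(x).$$

Since $x\in\mathcal F$ was arbitrary, Theorem 2 follows.

*The corollary.* By (8) and (10), $\|z_u-x\|_1\le\zeta/(\lambda-\rho)$. Hence $f(\hat x)-f(x)\le\rho\zeta/(\lambda-\rho)$. Applying (8) to $\hat x$ gives $\|\hat x-x\|_1\le\zeta/(\lambda-\rho)\le\frac{12}{11}\zeta/\lambda$. □

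### D. PROOF OF THEOREM 3

Fix a prime $q$ with $5\theta\le\eta$. Put $\alpha=\sqrt{0.995}$, and fix an integer $t$ with $\alpha^t\le\eta/2$. Consider a formula with $N$ clauses, $N$ large, in which each variable occurs in at most three clauses.

*Step 1: assignments as subspaces.* Let $g=\lceil\sqrt N\rceil$ and $d=10g$. Split the clauses into $g$ groups of at most $g$ clauses. A variable shares a group with fewer than $9g$ other variables. So we can greedily assign positions $\iota(\nu)\in\{g+1,\dots,d\}$ to the variables $\nu$, distinct within each group.

Let $T\subset V$ consist of the pairs $(u,w)$ that obey the following rules.

1. If $u=0$, then $w=0$.
2. If $u=e_i$ with $i\le g$, then the entries $w_{\iota(\nu)}$, for $\nu$ in group $i$, lie in $\{0,1\}$ and satisfy the clauses of that group.
3. If $u=e_i-e_j$ with $i<j\le g$, then $w_{\iota(\nu)}=0$ for every variable $\nu$ common to groups $i$ and $j$.

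By rule 1, a $d$-dimensional subspace inside $T$ is the graph of a linear map. By rules 2 and 3, the first $g$ columns of this map give consistent satisfying assignments to all groups. So such a subspace exists only if the formula is satisfiable.

Conversely, given a satisfying assignment, let $X_{\iota(\nu),i}=X_{i,\iota(\nu)}$ be the value of $\nu$ whenever $\nu$ occurs in group $i$. Set the other entries of $X\in\mathbb F_q^{d\times d}$ to zero. Then $W=\{(u,Xu)\}\subset T$. Since $X$ is symmetric, $W$ equals its orthogonal complement for $[\cdot,\cdot]$. Since $\psi$ has mean zero on $\mathbb F_q$, this gives $F\mathbf 1_W=\mathbf 1_W$.

*Step 2: amplification.* Put $k=q^{dt}$. For functions on $V^t$, let $F_i$ denote $F$ acting on the $i$th variable. Define

$$E_t=\{\xi:\ \operatorname{supp}\xi\subset T^t,\ F_i\xi=\xi\text{ for all }i\le t\}.$$

If the formula is satisfiable, $E_t$ contains the indicator of $W^t$, which has $k$ ones. If it is not, we claim that

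$$\|\xi\|_2\le\alpha^tk^{-1/2}\|\xi\|_1\qquad\text{for all }\xi\in E_t. \tag{13}$$

For $t=1$ this follows from Lemma 4 and Step 1. In general, apply that case in the first variable and then use Minkowski's inequality:

$$\|\xi\|_2\le\alpha q^{-d/2}\Big(\sum_{v\in V^{t-1}}\Big(\sum_{u\in V}|\xi(u,v)|\Big)^2\Big)^{1/2}\le\alpha q^{-d/2}\sum_{u\in V}\|\xi(u,\cdot)\|_2.$$

Each $\xi(u,\cdot)$ lies in $E_{t-1}$, so (13) follows by induction.

*Step 3: an incoherent matrix.* Let $\omega$ be a primitive $q$th root of unity. The matrix $F$ is the average of the unitary matrices $(q^{-d}\omega^{j[u,v]})_{u,v}$ over $j=1,\dots,q-1$. So its operator norm is at most 1, and each of the three terms of

$$Z=(I-F^{\otimes t})+\frac{J}{2k}+\frac{\theta}{tk}\sum_{i=1}^t(I-F_i)$$

is positive semidefinite. The entries of $kF^{\otimes t}$ lie in $[-\theta,1]$, and $\|I-F_i\|_{\max}\le1$. Therefore

$$\|Z-I\|_{\max}\le\frac{1+4\theta}{2k}. \tag{14}$$

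The principal submatrix of $Z$ on $T^t$ has kernel $\{\xi\in E_t:\sum_u\xi_u=0\}$.

Set

$$n=k^{\lceil2/\min\{a,1-a\}\rceil},\quad s=\lfloor n^a\rfloor,\quad R=1+\Big\lceil\frac{(1+4\theta)s}k\Big\rceil,\quad S=Rk.$$

For large $N$ we have $S\le(1+4\theta)s+2k\le(1+\eta)s$ and $R|T|^t\le Sk\le n$.

Replace each $u\in T^t$ by a class of $R$ coordinates. Apply Lemma 3 with $H_{ij}=Z_{uv}/R$ for $i$ in class $u$ and $j$ in class $v$. By (14), the resulting matrix has coherence at most

$$\frac{1+4\theta}{2k(R-1)}\le\frac1{2s}.$$

Use Gaussian elimination to find $\xi^0\in E_t$ with entries summing to $k$. If there is none, the formula is unsatisfiable. Otherwise let $x^0$ repeat each entry of $\xi^0$ on its class, and put $y=Ax^0$. Pad to $n$ columns with an identity block and zero measurements, which forces the new coordinates to vanish.

*Step 4: the gap.* The feasible points are exactly the $R$-fold repetitions of the vectors $\xi\in E_t$ with sum $k$. Their objective is $R\|\xi\|_1-\sqrt R\|\xi\|_2$.

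If the formula is satisfiable, $f^*\le S-\sqrt S$. If not, (13) and $\|\xi\|_1\ge k$ give $f^*\ge S-\alpha^t\sqrt S$. The ratio of these two bounds exceeds

$$1+\frac{1-\alpha^t}{\sqrt S}\ge1+\frac{1-\eta/2}{\sqrt{(1+\eta)s}}\ge1+\frac{1-\eta}{\sqrt s}.$$

A $\frac{1-\eta}{\sqrt s}$-solution therefore decides satisfiability. The construction takes time polynomial in $n$, and $\log n=O(\sqrt N)$. Running time $O(n^{c\log n})=2^{O(cN)}$ contradicts ETH when $c$ is small. □

### E. PROOF OF THEOREM 4

Take a Gap-ETH formula with $N$ clauses, $N$ large. We may assume that $\gamma$ is rational.

*Step 1: parameters.* For large $n$, put

$$L=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad K=\Big\lceil\frac NL\Big\rceil,\qquad Q=\Big(\frac{\gamma}{32\delta}\Big)^2.$$

By (5), there is $c_1>0$, depending only on $\gamma$, such that $K\le c_1\kappa_n$ implies

$$K\le Q/2,\qquad K\le L\big(Q/(32s)\big)^2. \tag{15}$$

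By (9), $\kappa_n\ge c^{-2}$. Taking $c$ small therefore ensures $c_1\kappa_n\ge8$, and also $Q\ge\max\{48s,512/\gamma^2\}$.

Choose the least $n$, above a fixed large threshold, with $N\le c_1\kappa_nL/2$. Then $K\le c_1\kappa_n$, so (15) holds. Minimality and (9) give $N>c_1\kappa_nL/8$. Consequently

$$N\ge L,\qquad\kappa_n\log n=O(N), \tag{16}$$

with an implied constant depending only on $\gamma$. Set

$$R=\lfloor Q/K\rfloor\ge2,\qquad S=RK\in[Q/2,Q],\qquad\Lambda=\Big\lceil\sqrt{3\lceil K/L\rceil}\Big\rceil.$$

Then

$$\Lambda\le2\sqrt{K/L}+3\le\frac Q{8s}\le\frac S{4s}. \tag{17}$$

*Step 2: a linear system.* Split the clauses into $K$ groups of at most $L$ clauses. Let $\mathcal I$ be the set of pairs $(g,\alpha)$, where $\alpha$ is a $\pm1$ assignment to the variables of group $g$ that satisfies its clauses. Thus $|\mathcal I|\le K8^L$.

Split $\mathcal I$ into $L$ parts, possibly empty, each made of at most $\lceil K/L\rceil$ whole groups. Take $C$ from Lemma 5. Impose on $\xi\in\mathbb R^{\mathcal I}$ and $w\in\mathbb R^\Omega$ the equations

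$$\xi-\Lambda Cw=0, \tag{18}$$

$$\sum_jw_j=1,\qquad\sum_\alpha\xi_{g,\alpha}=1,\qquad\sum_\alpha\alpha_\nu\xi_{g,\alpha}=\sum_\alpha\alpha_\nu\xi_{g',\alpha}. \tag{19}$$

Here $g,g'$ range over the groups and $\nu$ over their common variables.

Encode $(\xi,w)$ by a vector $x$ with $R$ copies of each $\xi_i$ and $S^2$ copies of each $w_j/S$. The copies of one entry form a class. The length of $x$ is at most

$$Q8^L+Q^22^L(Q8^L)^4\le2Q^62^{13L}\le2n^{0.95}\le n,$$

where we used $Q\le\delta^{-2}\le n^{1/20}$. Moreover,

$$f(x)=R\|\xi\|_1+S\|w\|_1-\sqrt{R\|\xi\|_2^2+\|w\|_2^2}. \tag{20}$$

*Step 3: the gap.* Suppose that the formula is satisfiable, and let $\xi$ indicate the restrictions of one satisfying assignment to the groups. On each part, $\xi/\Lambda$ has $\ell_2$ norm at most $1/\sqrt3$. Lemma 5 gives a probability vector $w$ satisfying (18). Then (19) holds as well, and

$$f(x)\le2S-\sqrt S. \tag{21}$$

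Now suppose that every assignment violates at least $\gamma N$ clauses, and let $(\xi,w)$ solve the system. Assign to each variable $\nu$ the sign of the common value $\sum_\alpha\alpha_\nu\xi_{g,\alpha}$, breaking ties arbitrarily.

Write $\xi_g=(\xi_{g,\alpha})_\alpha$. If $|\xi_{g,\alpha}|>\|\xi_g\|_1/2$, then this entry determines the sign of every signed sum of the entries of $\xi_g$. It is positive, because the plain sum is 1. So our assignment agrees with $\alpha$ and satisfies group $g$.

At least $\gamma N/L\ge\gamma K/2$ groups are violated. Each of them thus has $\|\xi_g\|_\infty\le\|\xi_g\|_1/2$. Since $\|\xi_g\|_1\ge1$, such a group satisfies

$$\|\xi_g\|_2\le\|\xi_g\|_1/\sqrt2\le1/\sqrt2+(\|\xi_g\|_1-1).$$

Every other group satisfies $\|\xi_g\|_2\le1+(\|\xi_g\|_1-1)$. The triangle inequality gives

$$\|\xi\|_2\le\sqrt{(1-\gamma/4)K}+(\|\xi\|_1-K).$$

Insert this in (20), and use $\|\xi\|_1\ge K$, $\|w\|_1\ge1$ and $\sqrt S\ge16/\gamma$:

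$$\begin{aligned}f(x)&\ge R\|\xi\|_1-\sqrt R\|\xi\|_2+(S-1)\|w\|_1\\&\ge2S-(1-\gamma/8)\sqrt S-1\ge2S-\sqrt S+\gamma\sqrt S/16.\end{aligned} \tag{22}$$

Since $\delta\le\gamma/(32\sqrt S)$, the bound in (22) exceeds $1+\delta$ times the bound in (21).

*Step 4: cumulative coherence.* For an arbitrary vector $h$, let $\xi_i(h)$ be $1/R$ times its sum over the class of $\xi_i$. Let $w_j(h)$ be $1/S$ times its sum over the class of $w_j$. Define symmetric matrices $H_1,H_2$ as follows:

- $h^TH_1h=\|\xi(h)-\Lambda Cw(h)\|_2^2$;
- $h^TH_2h$ is the sum of the squares of the homogeneous parts of the equations (19), evaluated at $(\xi(h),w(h))$.

Put

$$H=\beta\Big(H_1+\frac{H_2}{8sR\|H_2\|_{\max}}\Big),$$

with $\beta>0$ chosen so that $\|H\|_{\max}=1/(2S^2)$. Apply Lemma 3 to obtain $G=A^TA$. All classes have size $r\le S^2$. So the off-diagonal entries of row $i$ of $G$ inside its own class have absolute sum $1-rH_{ii}$.

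Suppose that $i$ is a copy of an entry of $\xi$. Then $H_{ii}\ge\beta/R^2$. Outside the class of $i$, row $i$ of $H_1$ has entries of magnitude at most $\Lambda/(RS)$. By (17), the corresponding entries of $G$ have magnitude at most $3\beta/(8sR)$. Any $2s-1$ off-diagonal entries of this row therefore have absolute sum at most

$$1-\frac\beta R+\frac{3\beta}{4R}<1.$$

In every other row, all off-diagonal entries have magnitude at most $1/(S^2-1)<1/(2s)$. Thus (4) holds.

If (18)–(19) has no solution, the formula is unsatisfiable. Otherwise let $x^0$ encode a rational solution, put $y=Ax^0$, and pad to $n$ columns as in Appendix D. By Lemma 3, the feasible points are exactly the encodings of solutions of (18)–(19).

By Step 3, a $\delta$-solution distinguishes the two kinds of formula. The construction takes time $n^{O(1)}$ with an absolute exponent. For small $c$ this is $O(n^{c\kappa_n})$, since $c\kappa_n\ge1/c$. By (16), the total time would be $2^{O(cN)}$, which contradicts Gap-ETH when $c$ is small. □

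### F. PROOF OF THEOREM 5

We use two known results.

First, there are constants $\Delta$ and $\gamma'\in(0,1)$ for which the following problem is NP-hard [26], [27]. Given $K$ and a graph with $n=\Theta(K)$ vertices and degrees at most $\Delta$, distinguish independence number at least $K$ from independence number at most $(1-\gamma')K$. The reduction from gap 3-SAT has linear size, so under Gap-ETH the problem needs time $2^{\Omega(n)}$. By adding $O(\sqrt K)$ isolated vertices and decreasing $\gamma'$, we may assume that $K=r^2\le n$ for a large integer $r$.

Second, the Motzkin–Straus theorem [28] states that a graph with adjacency matrix $B$ and independence number $\alpha$ satisfies $v^T(I+B)v\ge\|v\|_1^2/\alpha$ for all $v\ge0$.

Put $\tau=\vartheta/\Delta$ and factor $G=I+\tau B=A^TA$ by Lemma 3(a). Then $\mu_1(n-1)\le\vartheta$. Set

$$y=rAG^{-1}\mathbf 1,\qquad\epsilon^2=K(\mathbf 1^TG^{-1}\mathbf 1-2r+1).$$

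This is positive, because $\mathbf 1^TG^{-1}\mathbf 1\ge n/2$. The constraint of (2) becomes

$$2r\langle\mathbf 1,x\rangle\ge x^TGx+2rK-K. \tag{23}$$

The indicator of an independent set of size $K$ is feasible, and its objective is $K-r$.

Suppose instead that the independence number is at most $(1-\gamma')K$. Let $x=x^+-x^-$ be feasible, split into its positive and negative parts. Since $\|x\|_1=\langle\mathbf 1,x\rangle+2\|x^-\|_1$, (23) gives

$$f(x)-(K-r)\ge\frac{(\|x\|_2-r)^2+\tau x^TBx}{2r}+2\|x^-\|_1. \tag{24}$$

If $\|x\|_2>2r$, the numerator is at least $(1/4-\vartheta)\|x\|_2^2$, so the right side is at least $r/4$.

If $\|x\|_2\le2r$, then

$$|x|^TB|x|-x^TBx=4(x^+)^TBx^-\le8\Delta r\|x^-\|_1,$$

and (24) implies

$$f(x)-(K-r)\ge\frac{(\|x\|_2-r)^2+\tau|x|^TB|x|}{2r}. \tag{25}$$

In particular, $\|x\|_1\ge K-r$. For large $r$, the Motzkin–Straus theorem now gives

$$|x|^TB|x|\ge(1+\gamma')K-\|x\|_2^2.$$

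If $\|x\|_2^2\le(1+\gamma'/2)K$, the right side of (25) is at least $\tau\gamma'r/4$. Otherwise $\|x\|_2-r\ge\gamma'r/5$, and it is at least $\gamma'^2r/50$.

In all cases $f^*\ge K-r+c'r$, where $c'>0$ depends only on $\vartheta$. The relative gap exceeds $c'/r\ge c'/\sqrt n$, which proves both claims. □
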